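# Progress Rankings for Off-Policy Evaluation Under Sparse Rewards: A Sharp Exponent for the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) with a single success-or-failure reward can require a number of episodes exponential in the divergence $D$ that accumulates between the behavior and evaluation policies. We determine how much of this cost is removed by a *progress score*, a function that only ranks states by their chance of success. A score's resolution $\eta$ bounds its ranking errors and how far one step can overshoot its levels. For concentrability $C$, accuracy $\epsilon$, and $\eta$ up to a small multiple of $\epsilon/C$, we prove that the minimax number of episodes is $\exp(\Theta(C\eta D/\epsilon))$, up to polynomial factors. A fine enough ranking therefore breaks the curse of horizon, whatever the number of states and without a value model or a density-ratio model. The estimator runs in polynomial time and uses only comparisons between scores. The lower bounds also show that the curse returns if progress is abrupt, or if the correct ranking is only known to be one of two.

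## 1. Introduction

OPE estimates the value of an evaluation policy from episodes logged under a behavior policy. Often the only reward records whether an episode ended in success. Importance sampling (IS) and doubly robust (DR) estimators remain valid without a correct model. However, their variance can grow exponentially with the accumulated divergence between the policies, which is typically proportional to the horizon. Known ways around this *curse of horizon* need a small state space or strong structural assumptions.

Consider a maze in which the chance of reaching the goal drifts up and down over thousands of steps, and in which no state is ever logged twice. An observer may be able to say which of two states is more promising, yet not know whether the start is worth 10% or 60%. Majumdar et al. (2026) argue that a progress score should make failed episodes informative, and stress that it need not be a value function. They use it as a control variate, which can leave the variance exponential (Section 6). We ask what the *best* estimator can gain from such a score.

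Our starting point is that a short stretch of any episode, once reweighted, is a fair lottery: the value at its start is the mean value at its end. As in expected utility theory, a ranking together with enough fair lotteries determines a numerical scale. The difficulty is that errors accumulate when lotteries are chained together, and the chain can run into parts of the scale that the data barely cover.

A binary terminal reward controls this. The value is then a martingale that ends at 0 or 1, so the amount it fluctuates around each level is known in advance. Concentrability forces the log to contain a $1/C$ share of this fluctuation. We show that this bounds the length of the chain.

**Contributions.**

1. We give an estimator that calibrates a ranking from $\mathrm{poly}(C,D,1/\epsilon)\exp(O(C\eta D/\epsilon))$ episodes (Theorem 4.7). This is polynomial once $\eta\lesssim\epsilon/(CD)$.
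2. We prove that the exponent is optimal in all four parameters, up to a universal constant (Corollary 5.2).
3. We show that a perfect ranking with abrupt progress, or a list of two candidate rankings, leaves the problem exponentially hard (Theorem 5.1).
4. We give a condition under which a supervised predictor of logged success is a valid score (Proposition 4.8).

## 2. Related Work

**IS, DR and Shaping Estimators.** Per-decision IS (Precup et al., 2000), DR (Jiang & Li, 2016) and shaping control variates (Parbhoo et al., 2020; Majumdar et al., 2026) all multiply the terminal reward by the weight of the whole episode. The last family builds on potential-based shaping (Ng et al., 1999). Marginalized estimators avoid this product when the state space is small (Xie et al., 2019) or suitable function classes are available (Uehara et al., 2020).

**Aggregation and Calibration.** Realizability and concentrability do not suffice for efficient offline learning (Foster et al., 2022), nor for OPE from whole trajectories (Jia et al., 2024). Jia et al. show that the relevant quantity is the concentrability of an *aggregated* model, which can be exponentially larger than that of the real one. Tkachuk et al. (2025) obtain polynomial bounds when the values of all policies are linear. Li & Jiang (2026) need only realizability, but their bound involves learned weights that can be exponentially large.

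The closest method is the Bellman calibration of van der Laan & Kallus (2025), which also fits a one-dimensional transformation of a score. Its value guarantee *assumes* bounded aggregated concentrability. To our knowledge, ours is the first guarantee for an approximate ranking under ordinary concentrability. Section 6 separates the two results.

**Milestoning and Splicing.** Milestoning (Faradjian & Elber, 2004) assembles long molecular transitions from short runs between surfaces. Vanden-Eijnden et al. (2008) showed that it is exact on level sets of the success probability, which is the idea behind our case $\eta=0$. Krivov (2013) tests reaction coordinates using level-crossing statistics. Fonteneau et al. (2010) splice logged transitions under Lipschitz assumptions. Our contribution is the sharp treatment of inexact rankings under distribution shift.

## 3. Preliminaries and Notation

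**Sparse-Reward Episodes.** The state space $\mathcal S$ and the action space are finite, and no bound depends on their sizes. An episode starts at $s_0$ and ends at a random time $T$ in one of two terminal states, *success* or *failure*. The stationary policies $\pi_b$ and $\pi_e$ are known, and both terminate almost surely from every state. A fixed horizon is covered by including time in the state.

Let $V(s)$ be the probability of success from $s$ under $\pi_e$. We estimate $v=V(s_0)$ from $N$ independent episodes of $\pi_b$. Write

$$\rho_t=\frac{\pi_e(a_t\mid s_t)}{\pi_b(a_t\mid s_t)},\qquad \delta(s)=\log\mathbb E_b[\rho_t^2\mid s_t=s]\ge0 .$$

**Assumption 1 (Overlap).** $\pi_e$ is absolutely continuous with respect to $\pi_b$, $\delta(s)\le\delta_{\max}$ for all $s$, and $\mathbb E_b[(\sum_{t<T}\delta(s_t))^2]\le D^2$ for some $D\ge1$.

With a fixed horizon and constant $\delta$, one can take $D=T\delta$. The episode weight then has second moment $e^D$.

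**Assumption 2 (Concentrability).** For some $C\ge1$, the expected number of visits to each nonterminal state under $\pi_e$ is at most $C$ times that under $\pi_b$.

**Assumption 3 (Uncertain Outcome).** $\alpha\le v\le1-\alpha$ for some $\alpha>0$.

**The Green Kernel.** For $y,z\in[0,1]$, let

$$\Gamma(y,z)=\min(y,z)\,\big(1-\max(y,z)\big)=y(1-z)-(y-z)_+ .$$

It is nonnegative, and it is concave and 1-Lipschitz in each argument.

## 4. Calibrating a Progress Score

A *score* is a known map $\Phi:\mathcal S\to[0,1]$ that equals 0 exactly at failure and 1 exactly at success. Its values are called *levels*, and $x_0=\Phi(s_0)$. Only the order of the levels matters. A *link* is a nondecreasing function $f$ on levels with $f(0)=0$ and $f(1)=1$.

**Definition 4.1 (Resolution).** Given a link $g$ and $\eta\ge0$, a step $s\to s'$ is *faithful* if

- $|V(s)-g(\Phi(s))|\le\eta$, and
- $|V(s')-g(x)|\le\eta$ for $x=\Phi(s')$ and for every level $x$ strictly between $\Phi(s)$ and $\Phi(s')$.

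The score has *resolution* $(\eta,\beta)$ if there is a link $g$ with $|v-g(x_0)|\le\eta$ for which the expected number of unfaithful steps with $\rho_t>0$ in a logged episode is at most $\beta$. Resolution $\eta$ means resolution $(\eta,0)$.

The link $g$ is unknown and need not be smooth. The process $\Phi(s_t)$ need not be Markov.

**Lemma 4.2 (Two Sources of Resolution).**

(a) If $V=g\circ\Phi$ for a link $g$, and no step of $\pi_e$ skips a level, then $\Phi$ has resolution 0.

(b) Suppose that $\Phi(s)\le\Phi(\tilde s)$ implies $V(s)\le V(\tilde s)+\eta_1$, and that steps of $\pi_e$ change $V$ by at most $\eta_2$. Then $\Phi$ has resolution $\eta_1+\eta_2$.

*Proof.* Part (a) is immediate. For (b), let $g(x)=\max\{V(s):\Phi(s)\le x\}$, so that $0\le g\circ\Phi-V\le\eta_1$. For a step $s\to s'$, both $g(\Phi(s))$ and $g(\Phi(s'))$ are within $\eta_1+\eta_2$ of $V(s')$. So is every number between them. ∎

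### 4.1. The Level-Crossing Estimator

**Windows.** Fix a divergence budget $\ell\ge1$ and put

$$M=3+D/\ell,\qquad \kappa=e^{\ell+\delta_{\max}} .$$

Give each episode the clock $\theta_t=\theta_0+\sum_{j<t}\delta(s_j)$, where $\theta_0$ is drawn independently and uniformly from $[0,\ell)$. A *window* begins at $t=0$, and at every $t<T$ for which $[\theta_t,\theta_{t+1})$ contains a multiple of $\ell$. It ends where the next window begins, or at $T$. Its weight $W$ is the product of $\rho_t$ over its own steps. Let $\widehat Q$ be the measure that puts mass $W/N$ on each logged window.

**Shaping differences at a level.** Let $s_{\rm end}$ be the last state of a window and $Z=\Phi(s_{\rm end})$. Let $H_x$ be the set of windows that *touch* $x$, meaning that their lowest score is at most $x$ and their highest is at least $x$. For a link $f$, define

$$\widehat n(x)=\widehat Q(H_x),\qquad \widehat B_f(x)=\int_{H_x}\big(f(Z)-f(x)\big)\,d\widehat Q,\qquad \widehat A_f(x)=\int_{H_x}|f(Z)-f(x)|\,d\widehat Q .$$

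Up to overshoot, $f(Z)-f(x)$ is the total shaping reward for the potential $f\circ\Phi$ after the window touches $x$.

Let $\widehat{\mathcal X}$ consist of $0$, $x_0$, $1$ and the logged values of $Z$. Write $\Gamma_f(x)=\Gamma(f(x_0),f(x))$.

**Definition 4.3 (Admissible Link).** A link $f$ on $\widehat{\mathcal X}$ is *admissible with tolerance* $\xi>0$ if $\alpha/2\le f(x_0)\le1-\alpha/2$ and, for all $x\in\widehat{\mathcal X}\setminus\{0,1\}$,

$$|\widehat B_f(x)|\le2\eta\,\widehat n(x)+\xi, \tag{1}$$

$$\widehat A_f(x)\ge\Gamma_f(x)/C-2\eta M-\xi. \tag{2}$$

Condition (1) says that the lotteries at $x$ are nearly fair. Condition (2) says that their stakes are large enough.

**Computation.** By monotonicity, $\widehat A_f$ is linear in $f$, as is $\widehat B_f$. Also, $\Gamma_f(x)$ equals $f(x_0)(1-f(x))$ for $x\ge x_0$ and $(1-f(x_0))f(x)$ otherwise. Replace $f(x_0)$ in the first factor of each product by a fixed number $v'$, require $|f(x_0)-v'|\le\xi/4$, and use tolerance $\xi/2$. This gives a linear program $\mathrm{LP}(v')$.

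> **Algorithm 1** Level-crossing calibration
>
> 1. **Input:** episodes, $\pi_b$, $\pi_e$, score $\Phi$, and parameters $C,D,\alpha,\eta,\ell,\xi$.
> 2. Cut the episodes into windows and compute their weights.
> 3. Solve $\mathrm{LP}(v')$ for each multiple $v'$ of $\xi/4$ in $[0,1]$.
> 4. **Output:** $\widehat v=f(x_0)$ for any solution $f$, or $1/2$ if there is none.

Every solution is admissible with tolerance $\xi$. A solution exists whenever some link is admissible with tolerance $\xi/4$.

### 4.2. Theoretical Guarantees

Let $Q=\mathbb E\widehat Q$, and define $n$, $A_f$ and $B_f$ with $Q$ in place of $\widehat Q$. Let $Q_e$ be the expected counting measure of the windows of an episode of $\pi_e$.

**Lemma 4.4 (Windows).** Under $Q$, a window starts as a logged window does and then follows $\pi_e$. The mass of $Q$ is at most $M-1$, and $Q_e\le CQ$. The weights $W_i$ of one logged episode and their sum $Y$ satisfy

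$$\mathbb E\sum_iW_i^2\le\kappa M,\qquad \|Y\|_2\le2M\sqrt\kappa .$$

*Proof.* The first claim is the IS identity on a single window. In particular, $W_i$ has conditional mean 1 given the past. The number $m$ of windows is at most $2+\sum_t\delta(s_t)/\ell$, so $\mathbb Em\le\|m\|_2\le M-1$.

After a window's first step, its clock passes no multiple of $\ell$, so its total divergence is at most $\ell+\delta_{\max}$. The products $\prod\rho_t^2e^{-\delta(s_t)}$ form a nonnegative martingale of mean 1. By Fatou's lemma, $W_i^2$ has conditional mean at most $\kappa$. This gives the first moment bound. Since $Y-m$ is a sum of martingale differences, $\|Y\|_2\le M+\sqrt{\kappa M}\le 2M\sqrt\kappa$.

Under either policy, $\theta_t\bmod\ell$ is uniform and independent of $s_t$. The pair $(s_t,\theta_t\bmod\ell)$ determines whether the clock triggers a window at $t$. It also determines the law of that window under $\pi_e$. Summing over $t$, Assumption 2 gives $Q_e\le CQ$ for triggered windows. An untriggered window at $t=0$ contributes equally to both measures. ∎

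**Lemma 4.5 (The True Link Satisfies Both Conditions).** Let $\Phi$ have resolution $(\eta,\beta)$ with link $g$, and put $\beta'=\sqrt{\kappa M\beta}$. For every level $x\notin\{0,1\}$,

$$|B_g(x)|\le2\eta\,n(x)+2\beta',\qquad A_g(x)\ge\Gamma_g(x)/C-2\eta M-\beta' .$$

*Proof.* By Cauchy–Schwarz and Lemma 4.4, windows containing an unfaithful step have $Q$-mass at most $\beta'$.

Let $s_{\rm hit}$ be the state at the first time a window has touched $x$. This time is a stopping time, and $V(s_t)$ is a bounded martingale under $\pi_e$. Hence

$$\int_{H_x}\big(V(s_{\rm end})-V(s_{\rm hit})\big)\,dQ=0 .$$

If all steps of the window are faithful, then $|V(s_{\rm hit})-g(x)|\le\eta$ and $|V(s_{\rm end})-g(Z)|\le\eta$. Otherwise each error is at most 1. This proves the first bound.

The second uses a discrete form of Tanaka's formula. Let $S_0,\dots,S_m$ be the states at the window boundaries of an episode of $\pi_e$. Put $y=g(x)$, $\chi_i=\mathbf 1\{\Phi(S_i)>x\}$ and $F_i=\chi_i(V(S_i)-y)$. Then

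$$F_i-F_{i-1}=\chi_{i-1}\big(V(S_i)-V(S_{i-1})\big)+(\chi_i-\chi_{i-1})\big(V(S_i)-y\big).$$

The first terms are bounded martingale differences and $\mathbb E_e m<\infty$, so their sum has mean zero. The second term vanishes unless window $i$ touches $x$. Because the outcome is binary, $\mathbb E_eF_m=v(1-y)$, while $F_0\le(v-y)_+$. Summing over $i$ and using $Q_e\le CQ$ gives

$$\int_{H_x}|V(s_{\rm end})-g(x)|\,dQ\ \ge\ \Gamma(v,g(x))/C. \tag{3}$$

Replacing $V(s_{\rm end})$ by $g(Z)$ costs at most $\eta M+\beta'$. Replacing $v$ by $g(x_0)$ costs at most $\eta$. ∎

The next theorem is the main step. It is deterministic, and its linear dependence on $CM$ is what makes the exponent sharp.

**Theorem 4.6 (Stability).** Suppose $\widehat Q$ has mass at most $M$. Put

$$\bar\eta=2\eta+8C\xi/\alpha,\qquad \omega=22000\,CM\bar\eta,$$

and suppose $\omega\le\alpha/4$. Then any two links $f,h$ admissible with tolerance $\xi$ satisfy $|f(x_0)-h(x_0)|\le8\omega$.

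*Proof.* **Step 1: active levels.** Call $x\in\widehat{\mathcal X}$ *$f$-active* if $\Gamma_f(x)\ge\omega$. Since $2\eta M+\xi\le M\bar\eta\le\omega/(4C)$, conditions (1) and (2) give, at such a level,

$$\widehat A_f(x)\ge\frac{3\Gamma_f(x)}{4C}\ge3|\widehat B_f(x)| .$$

Let $\mathbb E_x$ denote expectation under $\widehat Q(\cdot\mid H_x)$. Put $u=f(x)$, $U=f(Z)$ and $r=\mathbb E_x|U-u|>0$. Then

$$\frac r3\le\mathbb E_x(U-u)_\pm\le\frac{2r}3,\qquad \frac{\Gamma_f(x)}r\le\frac43\,C\,\widehat n(x). \tag{4}$$

In particular, $r\le3\min(u,1-u)$. Also $\Gamma_f(x)\ge\frac\alpha2\min(u,1-u)$, so $\widehat n(x)\ge\alpha/(8C)$. The same argument applies to $h$. By (1), at a level active for either link,

$$|\mathbb E_xf(Z)-f(x)|\le\bar\eta,\qquad|\mathbb E_xh(Z)-h(x)|\le\bar\eta. \tag{5}$$

**Step 2: splicing windows.** Run a Markov chain $X_0=x_0,X_1,\dots$ that moves from $x$ to the end score of a window drawn from $\widehat Q(\cdot\mid H_x)$. Stop at the first time $\tau$ at which the level is active for neither link.

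Lemma A.1 gives a function $\psi_f\ge0$ with $\psi_f(f(x_0))\le5376\,CM$ such that, at every level where the chain continues,

$$\mathbb E_x\psi_f(f(Z))-\psi_f(f(x))\le\tfrac14-\mathbf 1\{x\text{ is }f\text{-active}\}. \tag{6}$$

It gives $\psi_h$ in the same way. Thus $\psi_f\circ f+\psi_h\circ h$ is nonnegative and has drift at most $-1/2$ before $\tau$. It follows that $\mathbb E\tau\le4\cdot5376\,CM$. By (5),

$$|\mathbb Ef(X_\tau)-f(x_0)|\le\bar\eta\,\mathbb E\tau\le\omega .$$

**Step 3: reading off the value.** Write $v_f=f(x_0)$. Since $\Gamma_f(x_0)\ge\alpha/4\ge\omega$, the chain cannot stop at $x_0$. Let $p=\Pr(X_\tau>x_0)$.

On the event $X_\tau>x_0$, monotonicity and inactivity give $v_f(1-f(X_\tau))<\omega$. Therefore

$$p\,(1-\omega/v_f)\le\mathbb Ef(X_\tau)\le v_f+\omega .$$

As $\omega\le v_f/2$, this yields $p\le(v_f+\omega)(1+2\omega/v_f)\le v_f+4\omega$. The same argument for $1-f$ on the event $X_\tau<x_0$ gives $1-p\le1-v_f+4\omega$. So $f(x_0)$ is within $4\omega$ of $p$. Likewise, $h(x_0)$ is within $4\omega$ of the same $p$. ∎

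### 4.3. Finite-Sample Guarantee

Let $c_*=10^{-7}$. We have not tried to optimize constants.

**Theorem 4.7 (Sample Complexity).** Let Assumptions 1–3 hold, with $0<\epsilon\le\alpha$ and $0\le\eta\le c_*\epsilon/(6C)$. Set

$$\ell=1+\frac{2C\eta D}{c_*\epsilon},\qquad \xi=\frac{c_*\alpha\epsilon}{C^2M},\qquad N_0=\frac{10^7\kappa M^2}{\xi^2}.$$

If $\Phi$ has resolution $(\eta,1/N_0)$ and $N\ge N_0$, then Algorithm 1 satisfies $|\widehat v-v|\le\epsilon$ with probability at least $9/10$. For a universal constant $c$,

$$N_0\le c\,\frac{C^4D^4}{\alpha^2\epsilon^2}\,\exp\Big(\delta_{\max}+c\,\frac{C\eta D}{\epsilon}\Big).$$

*Proof.* Let $\Delta$ be the deviation defined in Lemma B.1. By that lemma and Markov's inequality, $\Delta\le500M\sqrt{\kappa/N_0}$ with probability at least $9/10$. Also $\beta'\le M\sqrt{\kappa/N_0}$, so $\Delta+2\beta'\le\xi/4$ on this event.

It follows that $\widehat Q$ has mass at most $M$. By Lemma 4.5 and $\eta\le\alpha/2$, the true link $g$ is admissible with tolerance $\xi/4$. The algorithm therefore finds a link admissible with tolerance $\xi$.

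Our parameters give $CM\eta=3C\eta+C\eta D/\ell\le c_*\epsilon$. Hence $CM\bar\eta\le10c_*\epsilon$ and $\omega\le0.022\,\epsilon\le\alpha/4$. Theorem 4.6 now gives $|\widehat v-v|\le8\omega+\eta\le\epsilon$. The bound on $N_0$ uses $M\le4D$. ∎

Taking a median over independent batches gives any desired confidence at logarithmic cost.

**Takeaway.** The ranking replaces the exponent $D$ by a multiple of $C\eta D/\epsilon$. The numbers of states and levels play no role, and episode length matters only through $D$.

### 4.4. Learning the Score

Let $V^b(s)$ be the probability of success under $\pi_b$. Estimating it is an ordinary regression of logged outcomes on states. This supplies a score when the two policies order the states alike.

**Proposition 4.8 (Supervised Scores).** Suppose $V=G\circ V^b$ for an unknown nondecreasing $\Lambda$-Lipschitz function $G$ on $[0,1]$, and steps of $\pi_e$ change $V$ by at most $\eta/2$. Let $\Phi$ be a score, fitted on separate episodes, with

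$$\mathbb E_b\sum_{t<T}\big(\Phi(s_t)-V^b(s_t)\big)^2\le\frac{\beta\eta^2}{8\Lambda^2}\qquad\text{for some }\beta\le1 .$$

Then $\Phi$ has resolution $(\eta,\beta)$.

*Proof.* Take $g=G$. By Markov's inequality, a logged episode makes at most $\beta/2$ visits on average to states where $|G\circ\Phi-V|>\eta/2$. In particular, $s_0$ is not such a state. Each visit affects at most two steps. Every other step with $\rho_t>0$ is faithful, as in Lemma 4.2(b). ∎

In the polynomial regime of Theorem 4.7, an inverse-polynomial regression error therefore suffices.

## 5. Lower Bounds

**Theorem 5.1 (Limits of a Ranking).** Let $\epsilon\le1/20$, $C\ge12$, $D\ge1$, and let $J\ge1$ be an integer. Consider problems satisfying Assumptions 1–3 with $\alpha=2/5$ and $\delta_{\max}=\log2$. In each setting below, an estimator that is $\epsilon$-accurate with probability $9/10$ on every such problem needs

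$$N\ge\frac{2^{D/(6J)}}{16J}.$$

(a) The estimator is given a score of resolution $72\epsilon/(CJ)$.

(b) It is given a score that orders all states exactly as $V$ does, and steps of $\pi_e$ change $V$ by at most $1/J$.

(c) $J=2$, and it is given two scores, one of which has resolution 0.

The proof borrows two devices from Foster et al. (2022) and Jia et al. (2024): hiding a latent type behind random state names, and resampling it after off-target actions.

*Proof.* Let $k=\lfloor D/(6J)\rfloor$. We may assume $k\ge1$, since otherwise the bound is below 1. Put $\gamma=3/C\le1/4$. For each $\sigma\in\{\pm1\}$ we build a problem with $v=1/2+2\sigma\epsilon$.

**Construction.** The actions are *follow* and *deviate*. The policy $\pi_e$ always follows, and so does $\pi_b$ unless stated otherwise.

- *Ladder.* The rungs are $-J,\dots,J$. Rung $-J$ is failure, rung $J$ is success, and rung 0 is $s_0$. From every other rung, the agent moves to a uniformly chosen neighbor.
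- *Start.* At $s_0$, $\pi_b$ deviates with probability $1/(2J)$, which causes failure. Following leads to position 0 of the hall, with type I.
- *Hall.* The positions are $0,\dots,k$, and the agent has type I or II. Before position $k$, $\pi_b$ deviates with probability $1/2$, and both actions advance one position. Following preserves the type. Deviating redraws it, giving type I with probability $\gamma$.
- *Exit.* From hall position $k$, the agent moves to rung $+1$, rung $-1$ or the tunnel. According to its type, the probabilities are
$$p_{\rm I}=(v,\,1-v,\,0),\qquad p_{\rm II}=\frac{\bar p-\gamma p_{\rm I}}{1-\gamma},\qquad\text{where }\bar p=\big(\gamma(1-8\epsilon),\ \gamma(1+8\epsilon),\ 1-2\gamma\big).$$
- *Tunnel.* The positions are $0,\dots,k$, entered at 0. Before position $k$, $\pi_b$ deviates with probability $1/2$. Following advances, and deviating returns to $s_0$. From position $k$, the agent moves to rung $+1$ with probability $wJ/(1-v)$ and otherwise to $s_0$, where
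$$w=\frac{4\epsilon\gamma(2+\sigma)}{J(1-2\gamma)} .$$

These are valid probabilities, because $0.4\le v\le0.6\le1-8\epsilon$ and $0<wJ\le24\epsilon\gamma\le0.3$.

**Values and scores.** Rung $j$ has value $v+j(1-v)/J$ for $j\ge0$ and $v+jv/J$ for $j\le0$. The hall has value $v$, and the tunnel has value $v+w$. To verify this, only the Bellman equation at the exit needs a calculation. The mean change in value is zero under $p_{\rm I}$. Under $\bar p$ it is

$$\frac\gamma J(1-2v-8\epsilon)+(1-2\gamma)w=0,$$

so it is also zero under $p_{\rm II}$.

The *fine* score orders the states by value. It puts the tunnel strictly between rungs 0 and 1 for both signs, and it meets the conditions of (b). The *coarse* score puts the tunnel on the level of $s_0$ and the hall. No step of $\pi_e$ skips one of its levels, so it has resolution $w\le72\epsilon/(CJ)$, as (a) requires.

**Assumptions.** A *round* runs from a visit to $s_0$ until the next visit or termination. A walk from rung $\pm1$ terminates before returning with probability $1/J$, so $\pi_e$ plays $J$ rounds on average. Under $\pi_b$, each round is the last with a fixed probability in $[1/(2J),3/(2J)]$. The number of rounds therefore has mean in $[2J/3,2J]$ and second moment at most $8J^2$.

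A round has divergence at most $(2k+1)\log2\le3k\log2$. Assumption 1 follows from $\sqrt8\,J\cdot3k\log2\le6Jk\le D$.

In one round, $\pi_b$ visits each type I hall state with probability at least $\gamma/2$. Per round, it therefore visits every nonterminal state at least $\gamma/2$ times as often as $\pi_e$ does. The concentrability is at most $(3/2)(2/\gamma)=C$.

**Indistinguishability.** Replace each hall state by $S$ copies, with a uniformly random copy entered at each visit. At each position independently, name the $2S$ copies by a uniformly random permutation. This preserves all the properties above. As functions of the named states, the policies and scores depend on neither $\sigma$ nor the permutations.

First erase names and types from the log. Call a passage through the hall or tunnel *clean* if it follows at all positions $0,\dots,k-1$. After a hall passage that is not clean, the type is a fresh draw, so the exit has law $\bar p$. A tunnel passage that is not clean never reaches position $k$. Hence the erased logs for the two signs can be coupled to agree until the first clean passage. If $N\le2^k/(8J)$, a clean passage occurs with probability at most

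$$N\cdot2J\cdot2\cdot2^{-k}\le1/2 .$$

Now restore the names. Given a log with $R$ rounds, some copy is visited twice with probability at most $(k+1)R^2/S$. Otherwise, the names at each position form a uniformly random sequence of distinct names, whatever the types. Since $\mathbb ER^2\le8J^2N^2$, for large $S$ the two laws of the full log are within total variation $0.6$.

The two values differ by $4\epsilon$, so an accurate estimator would force total variation at least $0.8$. Thus $N>2^k/(8J)$, which proves (a) and (b).

**Two candidates.** For (c), take $J=2$ and let the tunnel end at rung $\sigma$. Add a fourth exit, which returns to $s_0$ and has probability zero under $p_{\rm I}$. Set

$$\bar p=(\gamma,\ \gamma,\ q,\ 1-2\gamma-q),\qquad q=\frac{8\epsilon\gamma}{1-4\epsilon}\le\frac18 .$$

The tunnel now has the value of rung $\sigma$. The mean change under $\bar p$ is $-2\sigma\epsilon\gamma+q\sigma(1-4\epsilon)/4=0$, so all other values are unchanged.

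The score $\Phi_\sigma$ that puts the tunnel on the level of rung $\sigma$ has resolution 0. We give the estimator the pair $(\Phi_{-1},\Phi_{+1})$, which does not depend on $\sigma$. The rest of the proof is unchanged. ∎

**Corollary 5.2 (The Sharp Exponent).** Fix the parameters as in Theorem 5.1, and let $\eta\le c_*\epsilon/(6C)$. Let $N^\star$ be the minimax number of episodes given a score of resolution $\eta$. For a universal constant $c$,

$$\frac1c\,\frac{C\eta D}\epsilon-c\log\frac{CD}\epsilon\ \le\ \log N^\star\ \le\ c\,\frac{C\eta D}\epsilon+c\log\frac{CD}\epsilon .$$

*Proof.* The upper bound is Theorem 4.7. The lower bound is trivial if $C\eta D/\epsilon<1$. Otherwise, apply Theorem 5.1(a) with $J=\lceil72\epsilon/(C\eta)\rceil\le73\epsilon/(C\eta)\le73D$. ∎

## 6. Discussion

**With a perfect ranking, the step size sets the exponent.** Fix $C$ and $\epsilon$. By Lemma 4.2(b) and Theorems 4.7 and 5.1(b), a perfect ranking with steps of size at most $\eta$ gives exponent $\Theta(\eta D)$ for small $\eta$, up to logarithmic terms. Steps of size $D^{-1/2}$ thus turn $e^{\Theta(D)}$ into $e^{\Theta(\sqrt D)}$.

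**Control variates cannot realize this gain.** Take a line of $k$ states in which both actions advance, followed by a fair coin that decides the outcome. Let $\pi_e$ be deterministic and $\pi_b$ uniform. Then $C=1$, $D=k\log2$, and a score that is constant on nonterminal states has resolution 0.

The potentials of Majumdar et al. vanish at terminal states, so none of their shaping features depends on the coin. Neither does a DR correction. Conditioning on everything except the coin shows that the variance per episode is at least $e^D/4$. This holds for every fixed potential, coefficient vector and critic.

**Aggregated concentrability can be unbounded under our assumptions.** In the construction for Theorem 5.1(b), lengthen only the tunnel, to $k'$ steps. The behavior policy leaves it after a geometric time, so $C$, $\eta$ and the bound $D=O(Jk)$ are unaffected. The chain aggregated by the fine score, however, stays in the tunnel for order $2^{k'}$ steps. Guarantees based on aggregated concentrability become vacuous as $k'\to\infty$, while Theorem 4.7 does not change.

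**Multi-step windows matter.** With the coarse score and infinite data, undiscounted one-step Bellman calibration returns the probability that the aggregated chain leaves level $x_0$ upward. As $k$ grows, this tends to $1/2-4\epsilon$, uniformly in $J$. Fix $C$, $\epsilon$, $\sigma=+1$ and a large $k$, and let $J\to\infty$. The bias of one-step calibration stays above $5\epsilon$, although $\eta\to0$. Algorithm 1 is $\epsilon$-accurate from $O(J^4)$ episodes.

**Only one-dimensional coverage is used.** Assumption 2 enters the proof only through inequality (3). That inequality is unchanged when irrelevant details are added to the state, even if they make the state concentrability huge.

## 7. Conclusions and Future Work

A progress score of resolution $\eta$ sets the exponent of sparse-reward OPE to $\Theta(C\eta D/\epsilon)$. Ordinal information can therefore remove the curse of horizon, provided it is fine enough relative to the divergence between the policies.

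The result has clear limits. The estimator can be biased, and it takes bounds on $C$, $D$, $\alpha$ and $\eta$ as inputs. Its validity rests on the ranking, which by Theorem 5.1(c) cannot in general be selected efficiently from the log. Our constants are far from practical, and we report no experiments. The optimal polynomial factor and adaptation to unknown parameters remain open.

## A. Bounding the Number of Splices

**Lemma A.1 (A Concave Barrier).** In the setting of Theorem 4.6, there is a function $\psi_f:[0,1]\to[0,\infty)$ that satisfies (6) and $\psi_f(f(x_0))\le5376\,CM$.

*Proof.* We use only (4) and (5), from Step 1 of that proof.

**An interval for each active level.** Fix an $f$-active level $x$, with $u$, $U$ and $r$ as in (4). Let $q^-$ be the smallest number with $\Pr_x(U\le q^-)\ge1/4$, and $q^+$ the largest with $\Pr_x(U\ge q^+)\ge1/4$. Define

$$I_x=\big[\min(q^-,\,u-r/3),\ \max(q^+,\,u+r/3)\big].$$

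By (4) and Markov's inequality,

$$I_x\subset[0,1]\cap[u-3r,u+3r],\qquad|I_x|\ge\frac{2r}3,\qquad\widehat Q\big(f(Z)\in I_x\big)\ge\frac{\widehat n(x)}2. \tag{7}$$

Let $\lambda_x(z)=\mathbb E_x(U-z)_+$ for $z\ge u$, and $\lambda_x(z)=\mathbb E_x(z-U)_+$ for $z<u$. For $z\ge u$, we have both $\lambda_x(z)\ge(q^+-z)/4$ and $\lambda_x(z)\ge u+r/3-z$. Together with the symmetric bounds for $z<u$, this gives

$$\lambda_x(z)\ge\tfrac14\operatorname{dist}(z,\partial I_x)\qquad\text{for }z\in I_x. \tag{8}$$

**A disjoint subfamily.** We make a Vitali-type selection, shortest interval first. Scan the $f$-active levels in order of increasing $|I_x|$, and keep a level if its interval is disjoint from all those already kept. Index the kept levels by $j$, and write $x_j$, $I_j$, $u_j$ and $r_j$. By (4), (7) and disjointness,

$$\sum_j\frac{\Gamma_f(x_j)}{r_j}\le\frac43C\sum_j\widehat n(x_j)\le\frac83\,CM. \tag{9}$$

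Let $I_j^*$ be the set of points of $[0,1]$ within distance $|I_j|$ of $I_j$. Let $\nu_j$ have density $16/|I_j|^2$ on $I_j^*$, and put $\nu=\sum_j\nu_j$. By (7), $\nu_j$ has mass at most $72/r_j$ and is supported in $[u_j-9r_j,u_j+9r_j]$.

Every $I_x$ meets some $I_j$ with $|I_j|\le|I_x|$. Then $I_x\cap I_j^*$ contains an interval of length $|I_j|$. The integral of $\operatorname{dist}(z,\partial I_x)$ over that interval is at least $|I_j|^2/4$. By (8),

$$\int\lambda_x\,d\nu\ge1\qquad\text{for every }f\text{-active }x. \tag{10}$$

**The barrier.** Define $\psi_f(y)=\int\Gamma(y,z)\,\nu(dz)$.

The function $\Gamma(f(x_0),\cdot)$ is concave and nonnegative on $[0,1]$, which contains $u_j\pm r_j/3$. Comparing slopes shows that it is at most $28\,\Gamma_f(x_j)$ within distance $9r_j$ of $u_j$. By (9),

$$\psi_f(f(x_0))\le28\cdot72\cdot\tfrac83\,CM=5376\,CM .$$

Since $\Gamma_f(x_j)\ge\omega$, inequality (9) also gives

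$$|\psi_f'|\le\nu([0,1])\le\frac{192\,CM}{\omega}\le\frac1{4\bar\eta}.$$

Finally, consider any level $x$ at which the chain continues, and define $u$, $U$ and $\lambda_x\ge0$ by the same formulas. The identity $\Gamma(y,z)=y(1-z)-(y-z)_+$ gives

$$\mathbb E_x\psi_f(U)-\psi_f(u)=\psi_f'(u)\,\mathbb E_x(U-u)-\int\lambda_x\,d\nu .$$

The first term is at most $1/4$ by (5). The integral is nonnegative, and by (10) it is at least 1 when $x$ is $f$-active. This proves (6). ∎

**Takeaway.** Wherever the spliced chain moves slowly, many windows must end nearby. Their total mass is at most $M$, so the chain stops after $O(CM)$ splices on average.

## B. Concentration Over Levels

**Lemma B.1 (Uniform Deviation).** Fix a link $g$. For each level $x$, consider the three functions of a window

$$\phi^1_x=\mathbf 1_{H_x},\qquad\phi_x^2=\mathbf 1_{H_x}\big(g(Z)-g(x)\big)_+,\qquad\phi_x^3=\mathbf 1_{H_x}\big(g(x)-g(Z)\big)_+ .$$

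Define

$$\Delta=\Big|\int d(\widehat Q-Q)\Big|+\sum_{i=1}^3\max_x\Big|\int\phi^i_x\,d(\widehat Q-Q)\Big| .$$

Then $\mathbb E\Delta\le50M\sqrt{\kappa/N}$. Moreover, at every level, $\Delta$ bounds both $|\widehat A_g-A_g|$ and $|\widehat B_g-B_g|+|\widehat n-n|$.

*Proof.* The last claim holds because $A_g$ integrates $\phi^2+\phi^3$ and $B_g$ integrates $\phi^2-\phi^3$.

Let $(Y_j,G_j)$ be i.i.d., where $G_j$ is a nondecreasing function on levels with $0\le G_j\le Y_j$. We claim that

$$\mathbb E\max_x\Big|\frac1N\sum_jG_j(x)-\mathbb EG_1(x)\Big|\le\frac{4\|Y_1\|_2}{\sqrt N}. \tag{11}$$

Independently for each $j$, draw a level $L_j$, possibly $+\infty$, with $\Pr(L_j\le x\mid Y_j,G_j)=G_j(x)/Y_j$, where $0/0=0$. By Jensen's inequality, it suffices to prove (11) with $Y_j\mathbf 1\{L_j\le x\}$ in place of $G_j(x)$. Symmetrize with random signs, which costs a factor 2. After sorting by $L_j$, the signed sums are partial sums of conditionally independent centered variables. Doob's $L^2$ inequality costs another factor 2 and proves (11).

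For a fixed window, each $\phi_x^i$ takes values in $[0,1]$ and is first nondecreasing and then nonincreasing in $x$. It is therefore a difference of two nondecreasing $[0,1]$-valued functions. Summing any of these over the weighted windows of an episode gives a nondecreasing function bounded by $Y$.

Applying (11) six times and adding the total-mass term gives $\mathbb E\Delta\le25\|Y\|_2/\sqrt N$. Lemma 4.4 completes the proof. ∎
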